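# A Short Proof of the ODE Theorem for Hierarchical Feature Extraction Algorithms with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hornik and Kuan showed that a general class of on-line Principal Component Analysis (PCA) algorithms asymptotically follows an ordinary differential equation (ODE). They assume strictly lower triangular lateral connections, almost surely bounded weights, independent, uniformly bounded, centered inputs with a common covariance matrix, and learning rates that are square summable but not summable. We give a short, self-contained proof of their theorem under the same assumptions. Up to a vanishing error, the weight update is linear in the pairwise products of a few recent inputs. A single variance bound for these products, in which the weights do not appear, replaces all the probabilistic machinery.

## 1 Introduction

A linear network can learn the principal components of a data stream by adjusting its weights slightly after each observation. Rules for doing so were proposed by Oja (1982) for one output unit, and by Sanger (1989), Földiák (1989) and Rubner & Tavan (1989) for several. Such rules are usually studied through an averaged ODE. If the outputs are fed back through lateral connections, the averaging needs care, because the current output then depends on earlier inputs and weights.

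Hornik & Kuan (1990) justified it for hierarchical networks in their theorem 1, which they single out as the key result and which links their analysis of equilibria to the algorithms. Under assumptions [A 1] and [A 2] below on the inputs and learning rates, bounded weights asymptotically follow the ODE. They converge if they keep returning to a compact subset of the domain of attraction of its asymptotically stable equilibria.

The original proof verifies four hypotheses of a theorem on state-dependent noise (Kushner & Clark, 1978, theorem 2.5.2). It runs an auxiliary network with frozen weights, establishes near epoch dependence through a lemma of Andrews (1989), passes to mixingales through a lemma of Gallant & White (1988), and invokes the convergence theorem of McLeish (1975). We know of no other published proof of this statement.

Later general theories have hypotheses of their own. The Poisson equation method (Benveniste, Métivier & Priouret, 1990) uses a time-homogeneous family of transition kernels and regularity of the learning rates. Liu, Chen & Zhang (2025) assume an exogenous Markov chain and slowly decreasing rates. Here the inputs need not be identically distributed, and the rates may oscillate.

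The shortest route we can see with standard tools is to condition on the past at a fixed lag and split the noise into several martingales. One must stop these, because the bound on the weights is random, before applying the martingale convergence theorem. The deterministic argument of Kushner and Clark then finishes the proof.

The proof below needs no frozen network, conditioning, stopping time, maximal inequality, or convergence theorem for martingales or mixingales. We never take the expectation of anything that depends on the weights. Instead, we write the interpolated algorithm as

$$\dot\theta=\bar h(\theta)+G(\theta)\,\xi(t)+o(1),$$

where $\bar h$ is the averaged field, $G$ is a polynomial, and $\xi$ is a bounded step function built from the inputs. A variance bound shows that the time shifts of $\xi$ tend weakly to zero, so the middle term disappears along any convergent sequence of shifted paths. No result on stochastic approximation is assumed.

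Several ingredients are borrowed, and are proved again where they are used. The finite expansion of the output is equation (24) of Hornik & Kuan (1990). Shifted interpolations and the final crossing argument are due to Kushner & Clark (1978), and the conclusion of our lemma is a form of their noise condition. Deducing almost sure convergence from second moments and slow variation goes back to Davenport, Erdős & LeVeque (1963), see also Lyons (1988); the calculus step involved is known as Barbalat's lemma. Passing to the limit in an ODE whose right-hand side converges only after integration is classical (Kurzweil & Vorel, 1957). Our contribution is the reduction that makes these elementary devices sufficient.

Section 2 recalls the algorithms and section 3 the language of the ODE method. The theorem is stated in section 4, discussed in section 5, and proved in the appendix.

## 2 Local PCA Algorithms

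The network maps inputs $x_n\in\mathbb R^d$ to outputs $y_n\in\mathbb R^p$. Its weights $\theta=(A,W)$ consist of a $p\times d$ feedforward matrix and a $p\times p$ lateral matrix. We identify such a pair with the vector of its entries, and write $|\cdot|$ for the euclidean norm and $'$ for transposition. Starting from $y_0$ and $\theta_0$, the algorithm computes

$$y_n=P(W_{n-1})\,y_{n-1}+Q(W_{n-1})A_{n-1}\,x_n, \tag{1}$$

$$\theta_n=\theta_{n-1}+\gamma_n\,h(x_n,y_n,\theta_{n-1}), \tag{2}$$

where $\gamma_n$ is the learning rate and

$$h(x,y,\theta)=\bigl(yx'-\Phi(yy')A,\ \Omega(yy')\bigr).$$

Here $P$ and $Q$ are polynomials with $P(O)=O$ and $Q(O)=I$, and $\Phi$ and $\Omega$ are linear operators on $p\times p$ matrices. Hornik and Kuan start from $y_0=0$ and $W_0=O$, but we shall not need this.

Let $\mathcal W$ be the linear space to which the algorithm confines the lateral weights, so that it contains $W_0$ and all increments $\Omega(yy')$. The weight space is $\Theta=\mathbb R^{p\times d}\times\mathcal W$. We call the algorithm *hierarchical* if every matrix in $\mathcal W$ is subdiagonal, i.e. strictly lower triangular.

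For the hierarchical local rules, $\Phi$ selects the diagonal and $-\Omega$ the part below it. Sanger's rule and the subspace rule are also covered, with $\mathcal W=\{O\}$.

## 3 The ODE Method

Put $t_0=0$, $t_n=\gamma_1+\dots+\gamma_n$ and $\Delta_n=[t_{n-1},t_n)$. The *interpolated process* $\theta^0(\cdot)$ is the continuous function that is affine on each $\Delta_n$ and satisfies $\theta^0(t_n)=\theta_n$. By (2),

$$\dot\theta^0(t)=h(x_n,y_n,\theta_{n-1}),\qquad t_{n-1}<t<t_n. \tag{3}$$

Its *left shifts* are $\theta^n(t)=\theta^0(t_n+t)$, $t\ge0$. Convergence of such paths always means uniform convergence on bounded intervals. The aim of the method is to identify the limits of the shifts as solutions of an equation $\dot\theta=\bar h(\theta)$ on $\Theta$. In our case $\bar h$ is a polynomial, so solutions are determined by their initial values.

An equilibrium $e$ is *asymptotically stable* if for each $\epsilon>0$ there is a $\delta>0$ such that every solution starting at distance at most $\delta$ from $e$ stays at distance less than $\epsilon$ and tends to $e$. We write $\Theta^*$ for the set of these equilibria. Its *domain of attraction* $\mathcal D(\Theta^*)$ consists of the initial values whose solutions tend to a point of $\Theta^*$.

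Requiring only that the distance from the solution to $\Theta^*$ tend to zero gives the same domain, because $\Theta^*$ is finite. Indeed, its points are isolated zeros of $\bar h$, and a real algebraic set has finitely many connected components (Whitney, 1957). This fact serves only to reconcile the two definitions.

## 4 Results

The assumptions are those of Hornik & Kuan (1990).

**[A 1]** *The inputs $x_n$ are independent and bounded by a common constant, with $\mathbf E\,x_n=0$ and $\mathbf E\,x_nx_n'=\Sigma$ for all $n$.*

**[A 2]** *The learning rates are positive numbers with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

Writing $B=Q(W)A$, the averaged ODE is

$$\dot\theta=\bar h(\theta):=\bigl(B\Sigma-\Phi(R)A,\ \Omega(R)\bigr),\qquad R=\sum_{i\ge0}P(W)^iB\Sigma B'\bigl(P(W)'\bigr)^i. \tag{4}$$

For subdiagonal $W$ we have $P(W)^p=O$, so only the terms with $i<p$ contribute.

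**Theorem 1.** *Assume [A 1] and [A 2]. There is an event of probability one on which the following holds for every hierarchical algorithm (1), (2) and every initial condition for which $\{\theta_n\}$ is bounded.*

*(a) The shifts $\theta^n(\cdot)$ are uniformly bounded and have a common Lipschitz constant. In particular, they are equicontinuous.*

*(b) The limit of any convergent subsequence of shifts takes its values in $\Theta$ and solves (4).*

*(c) If $\theta_n$ lies in some compact set $S\subset\mathcal D(\Theta^*)$ for infinitely many $n$, then $\theta_n$ converges to a point of $\Theta^*$.*

Theorem 1 of Hornik and Kuan is the case of one algorithm for which boundedness, and in (c) the returns to $S$, hold with probability one.

## 5 Remarks and Problems

The exceptional null set depends only on the inputs, the learning rates and $p$. The initial weights may therefore depend on the entire input sequence. Moreover, independence is used only in (5) below, where each term involves at most four inputs. The theorem thus remains true if every four of the inputs are independent.

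The word "bounded" in the original assumption [A 1] has to be read uniformly in $n$, as it is here and in the original proof. Otherwise we could let $x_n$ be uniform on $\{\pm2^n\}^d$ with probability $4^{-n}$, and zero with the remaining probability. Then $\Sigma=I$, and the inputs and outputs eventually vanish, so the weights are bounded. With positive probability all inputs vanish. For $y_0=0$ the weights then stay at $\theta_0$, whether or not it is an equilibrium.

As in the original theorem, boundedness of the weights and the returns to $S$ are hypotheses. We do not address when they hold, nor do we revisit the separate results of Hornik and Kuan on the location and local stability of equilibria. Lipshutz & Lipshutz (2026) prove convergence from almost every initial value for the ODE of a related hebbian/anti-hebbian network whose two sets of weights evolve on the same time scale. It would be interesting to have a comparable result for the local rules in (4).

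## Appendix: Mathematical Proofs

Set $x_n=0$ for $n\le0$. Stack the last $p$ inputs and center their pairwise products:

$$X_n=(x_n',\dots,x_{n-p+1}')',\qquad \xi_n=\operatorname{vec}\bigl(X_nX_n'-I_p\otimes\Sigma\bigr).$$

Here $I_p\otimes\Sigma$ is block diagonal with $p$ blocks $\Sigma$, and $\operatorname{vec}$ lists the entries of a matrix. Let $\xi(t)=\xi_n$ for $t\in\Delta_n$.

By [A 1], $|\xi_n|\le c$ for some constant $c>0$. If $m\ge1$ and $n\ge m+p$, then $\xi_n$ has mean zero and shares no input with $\xi_m$. Hence

$$\mathbf E\,\xi_m'\xi_n=0\qquad\text{whenever } |m-n|\ge p. \tag{5}$$

**Lemma.** *Under [A 1] and [A 2], with probability one,*

$$\lim_{s\to\infty}\int_0^\infty g(t)\,\xi(s+t)\,dt=0 \tag{6}$$

*simultaneously for all integrable functions $g$, scalar or matrix valued.*

**Proof.** Fix $\tau>0$ and let $a_n(s)$ be the length of $\Delta_n\cap[s,s+\tau]$, so that

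$$U(s):=\int_s^{s+\tau}\xi(t)\,dt=\sum_n a_n(s)\,\xi_n .$$

By (5), the inequality $2a_ma_n\le a_m^2+a_n^2$, and $a_n\le\gamma_n$,

$$\mathbf E\,|U(s)|^2\le c^2\sum_{|m-n|<p}a_m(s)a_n(s)\le 2pc^2\sum_n\gamma_n\,a_n(s).$$

Each point of $\Delta_n$ lies in $[s,s+\tau]$ for a set of $s$ of length at most $\tau$, so $\int_0^\infty a_n(s)\,ds\le\tau\gamma_n$. Therefore

$$\mathbf E\int_0^\infty|U(s)|^2\,ds\le 2pc^2\tau\sum_n\gamma_n^2<\infty,$$

and $U$ is square integrable with probability one. It is also $2c$-Lipschitz, so $|U(s)|\ge\epsilon$ forces $|U|\ge\epsilon/2$ on $[s,s+\epsilon/(4c)]$. For a square integrable function this cannot happen at arbitrarily large $s$. Thus $U(s)\to0$.

Outside one null set, (6) now holds for the indicators of all intervals $[0,\tau]$ with rational $\tau$. Their linear combinations are dense in $L^1[0,\infty)$, and the integral in (6) has norm at most $c\int|g|$ for every $s$. So (6) holds for all scalar $g\in L^1$, and entry by entry for matrices. ∎

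**Proof of theorem 1.** Fix a bounded input sequence for which (6) holds for all $g$, and a hierarchical algorithm and initial condition for which $\{\theta_n\}$ is bounded. Everything that follows is deterministic.

*(a)* Write $P_n=P(W_n)$ and $B_n=Q(W_n)A_n$. Since $P$ has no constant term, the $P_n$ are subdiagonal, and any product of $p$ of them is zero. Applying (1) $p$ times gives

$$y_n=\sum_{i=0}^{p-1}P_{n-1}\cdots P_{n-i}\,B_{n-i-1}\,x_{n-i},\qquad n\ge p, \tag{7}$$

where the empty product is $I$. Hence $\{y_n\}$ is bounded, and so are the slopes (3). The function $\theta^0$ is therefore bounded and Lipschitz, which proves (a).

*(b)* Define

$$L=L(\theta)=\bigl[B,\ P(W)B,\ \dots,\ P(W)^{p-1}B\bigr],\qquad J=[I_d,O,\dots,O],$$

so that $x_n=JX_n$. For a $pd\times pd$ matrix $Z$, put

$$F(\theta,Z)=\bigl(LZJ'-\Phi(LZL')A,\ \Omega(LZL')\bigr).$$

This is linear in $Z$, so $F(\theta,Z)=G(\theta)\operatorname{vec}Z$ for a matrix $G(\theta)$ with polynomial entries. Substitution shows that $F(\theta,XX')=h(JX,LX,\theta)$ and $F(\theta,I_p\otimes\Sigma)=\bar h(\theta)$. Subtracting, we obtain the exact identity

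$$h\bigl(x_n,L(\theta)X_n,\theta\bigr)=\bar h(\theta)+G(\theta)\,\xi_n,\qquad\theta\in\Theta. \tag{8}$$

Let $t\to\infty$, with $n$ determined by $t\in\Delta_n$. As $\theta^0$ is Lipschitz and $\gamma_n\to0$, each of $\theta_{n-1},\dots,\theta_{n-p}$ equals $\theta^0(t)+o(1)$. Polynomials are uniformly continuous on bounded sets, so (7) gives $y_n=L(\theta^0(t))X_n+o(1)$. By (3) and (8), except at the points $t_n$,

$$\dot\theta^0(t)=\bar h(\theta^0(t))+G(\theta^0(t))\,\xi(t)+o(1). \tag{9}$$

Suppose now that $s_k\to\infty$ and $\theta^0(s_k+\cdot)\to z$. The limit $z$ is continuous and takes its values in the linear space $\Theta$. Integrate (9) over $[s_k,s_k+T]$. Since $\xi$ is bounded, uniform convergence allows us to replace $\theta^0(s_k+t)$ by $z(t)$:

$$z(T)-z(0)=\int_0^T\bar h(z(t))\,dt+\int_0^TG(z(t))\,\xi(s_k+t)\,dt+o(1),\qquad k\to\infty.$$

The second integral tends to zero by (6) with $g=G(z)\mathbf 1_{[0,T]}$. As $T$ is arbitrary, $z$ solves (4), and (b) follows.

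Together with (a) and the Arzelà–Ascoli theorem, this also proves:

(∗) *Every sequence $s_k\to\infty$ has a subsequence along which $\theta^0(s_k+\cdot)$ converges to a solution of (4).*

*(c)* Apply (∗) to the times $t_n$ at which $\theta_n\in S$. The resulting solution $z$ starts in $S$, so it tends to some $e\in\Theta^*$. Put $r(t)=|\theta^0(t)-e|$. For every $T$ we have $\liminf_{t\to\infty}r(t)\le|z(T)-e|$, whence $\liminf_{t\to\infty} r(t)=0$.

Suppose that $\limsup_{t\to\infty} r(t)>\epsilon>0$, and choose $\delta<\epsilon$ as in the definition of asymptotic stability. The continuous function $r$ crosses from $\delta$ to $\epsilon$ at arbitrarily late times. So there are $s_k<u_k$ with $s_k\to\infty$ and

$$r(s_k)=\delta,\qquad r(u_k)=\epsilon,\qquad r\ge\delta\ \text{ on }[s_k,u_k]. \tag{10}$$

By (∗), we may assume that $\theta^0(s_k+\cdot)$ converges to a solution $w$, which starts at distance $\delta$ from $e$. By the choice of $\delta$, $|w(t)-e|<\epsilon$ for all $t$, and $|w(T)-e|<\delta$ for some $T$. For large $k$, uniform convergence on $[0,T]$ then gives

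$$r<\epsilon\ \text{ on }[s_k,s_k+T],\qquad r(s_k+T)<\delta .$$

The first inequality forces $u_k>s_k+T$, and the second then contradicts (10). Hence $r(t)\to0$, and $\theta_n=\theta^0(t_n)\to e$. ∎
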